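# Smoothed Complexity of Block Clustering by Two-Mode K-Means

Claude

*Autonomous unpublished manuscript*

We study the running time of two-mode K-means, the standard local method for block clustering, on randomly perturbed data. On such data, one-mode K-means needs only polynomially many iterations in expectation, even from its worst starting point. We prove that this fails for two-mode K-means. On a matrix of independent Gaussian entries with \(N\) rows and columns in total, there is with high probability a starting point that leads to \(\exp(N^{1/3-o(1)})\) iterations, with only nine column clusters. We also prove an upper bound of \(\exp(N^{1/2+o(1)})\) for all perturbed matrices. For double-centered data we obtain a matching lower bound, so that the smoothed complexity is \(\exp(N^{1/2+o(1)})\).

## 1 Introduction

Block clustering, also called biclustering or two-mode clustering, groups the rows and the columns of a data matrix at the same time, so that the matrix breaks into nearly constant blocks. It is a basic tool for gene expression arrays and other object-by-feature tables. This letter concerns the time taken by its most common algorithm.

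Let \(X=(x_{ij})\) be a real \(n\times m\) matrix, let \(N=n+m\), and let \(2\le K\le n\) and \(2\le L\le m\). The unknowns are:

- A partition \(P=(R_1,\dots,R_K)\) of the rows into nonempty clusters
- A partition \(Q=(C_1,\dots,C_L)\) of the columns into nonempty clusters
- A \(K\times L\) matrix \(V=(v_{kl})\) of block prototypes

The block clustering problem is
\[
\min_{P,Q,V}\ f(P,Q,V):=\sum_{k=1}^K\sum_{l=1}^L\sum_{i\in R_k}\sum_{j\in C_l}(x_{ij}-v_{kl})^2. \tag{1.1}
\]

Problem 1.1 is NP-hard, since the case \(L=m\) is the K-means problem. Constant-factor approximations are known (Puolamäki, Hanhijärvi, & Garriga, 2008; Anagnostopoulos, Dasgupta, & Kumar, 2012), but practice relies on local methods. The reference method is two-mode K-means, which reassigns rows and columns in turn (Govaert, 1995; van Rosmalen, Groenen, Trejos, & Castillo, 2009). Le, Le Thi, Pham Dinh, and Huynh (2013) proposed an alternative based on exact penalties and the difference of convex functions algorithm (DCA). In their experiments, which included block matrices with Gaussian noise, DCA found better partitions, while two-mode K-means had the smallest average running time.

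For one-mode K-means, such speed has an accepted explanation. The worst-case number of iterations is exponential, even in the plane (Vattani, 2011). However, the smoothed complexity in the sense of Spielman and Teng (2004) is polynomial. Arthur, Manthey, and Röglin (2011) proved that after a Gaussian perturbation of standard deviation \(\sigma\), the expected number of iterations from the worst starting point is polynomial in the size of the data and in \(1/\sigma\), for any number of clusters. Each step of two-mode K-means is a K-means step, so one would expect the same explanation to apply. To our knowledge, neither a subexponential upper bound nor a superpolynomial lower bound was known for its smoothed complexity.

We show that the explanation does not carry over, and we measure by how much it fails. We treat both raw and double-centered data. On double-centered data, problem 1.1 is the maximal interaction criterion (Schepers, Bock, & Van Mechelen, 2017). The results are as follows:

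- On pure Gaussian noise with \(L=9\), some starting point leads to \(\Omega(2^K)\) iterations. Here \(K\) may be as large as \(N^{1/3-o(1)}\) for raw data and \(N^{1/2-o(1)}\) for double-centered data (theorem 1).
- For every perturbed matrix and all \(K\) and \(L\), the expected number of iterations from the worst starting point is at most \((1+\sigma^{-2})N^{O(\sqrt N)}\) (theorem 2).

The lower bound needs no specially designed matrix. A row step sees the rows only through their averages over the column clusters. There are exponentially many column partitions, and one of them makes some of these averages reproduce a worst-case K-means instance with exponential accuracy. The noise in the other rows then keeps that partition in place.

Several ingredients have precedents. Our balancing lemma is a version of the second-moment argument for random number partitioning (Karmarkar, Karp, Lueker, & Odlyzko, 1986; Costello, 2009; Turner, Meka, & Rigollet, 2020). The tendency of noise to freeze K-means in high dimension is studied by Lederman et al. (2026). Our worst-case instance follows the idea of Vattani's chain of gadgets and of long transients in threshold networks (Goles & Olivos, 1981). The upper bound uses the two sources of decrease considered by Arthur et al. (2011). A superpolynomial smoothed lower bound for a different local search, on a designed instance, was given by Michel and Scott (2023).

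Section 2 describes the algorithm geometrically. The lower bound is proved in section 3 and the upper bound in section 4. Section 5 states what remains open, and the appendix constructs the K-means instance used in section 3.

## 2 A Geometric Formulation of Two-Mode K-Means

Put \(\varphi(P,Q)=\min_V f(P,Q,V)\). The minimum is attained at the block means. For a nonempty index set \(S\), write \(u_S=\mathbf 1_S/|S|\).

Let \(F_Q\subset\mathbb R^m\) be the space of vectors that are constant on each cluster of \(Q\). Let \(y_i\) be the orthogonal projection of the row \(X_i\) onto \(F_Q\), and let the center \(\mu_k\) be the mean of the \(y_i\) over \(R_k\). Then
\[
\varphi(P,Q)=\sum_{i=1}^n\|X_i-y_i\|^2+\sum_{k=1}^K\sum_{i\in R_k}\|y_i-\mu_k\|^2. \tag{2.1}
\]

A *row step* is one K-means step on the points \(y_i\):

1. Assign each row to a nearest center. A row moves only if this strictly reduces its distance.
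2. Refill each empty cluster with one row from a cluster that has at least two rows, by any rule.
3. Recompute the centers.

A *column step* is defined symmetrically. An iteration consists of a row step and a column step, and the algorithm stops when an iteration changes nothing. We denote by \(T(X)\) the largest number of iterations that change the partitions, over all starting pairs \((P,Q)\) and all refilling choices. Every change strictly decreases \(\varphi\). Hence no pair recurs, even up to relabeling, and \(T(X)\le K^nL^m\le N^N\).

Let \(\widetilde X\) be the double-centered matrix, obtained from \(X\) by subtracting the row means and then the column means. Put \(F_Q^0=F_Q\cap\mathbf 1^\perp\). Up to a common translation, the projections of the rows of \(\widetilde X\) onto \(F_Q\) are the projections of the rows of \(X\) onto \(F_Q^0\). The same holds for columns. In the *centered case* we therefore continue to work with \(X\), and we let \(y_i\) denote the projection of \(X_i\) onto \(F_Q^0\). The original setting is the *raw case*.

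**Remark 1.** If memberships are allowed to be fractional, \(\varphi(\cdot,Q)\) is a minimum of linear functions and is therefore concave. The assignment in a row step minimizes its linearization. Apart from refilling, two-mode K-means is thus an alternating DCA for the unpenalized relaxation of problem 1.1. It differs from the penalized DCA of Le et al. (2013), which we do not analyze.

Throughout, logarithms are natural, and \(c_1,c_2,c_3\) and the constants in \(O(\cdot)\) are absolute.

## 3 A Lower Bound for Gaussian Matrices

**3.1 Auxiliary Results.** We need a long K-means run that survives exponentially small errors. The following lemma is proved in the appendix.

**Lemma 1.** *For every integer \(G\ge1\), there are a power of two \(q\le c_1G\), points \(z_1,\dots,z_q\) in the unit ball of \(\mathbb R^7\) (repetitions allowed), and partitions \(\pi_0,\dots,\pi_{2^G}\) of \(\{1,\dots,q\}\) into \(G+2\) labeled nonempty clusters, such that for every \(t<2^G\):*

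- *\(\pi_{t+1}\ne\pi_t\).*
- *\(\pi_{t+1}\) assigns each point to its nearest center of \(\pi_t\). The squared distance from that point to every other center of \(\pi_t\) is larger by at least \(2^{-c_1G}\).*

The next lemma shows that signed sums of Gaussian vectors can hit a target with exponential accuracy.

**Lemma 2.** *Let \(g_1,\dots,g_M\) be independent standard Gaussian vectors in \(\mathbb R^D\). Let \(z\in\mathbb R^D\) and \(\varepsilon>0\) satisfy*
\[
\|z\|^4\le M,\qquad \varepsilon\le M^{-2},\qquad M\ge16D\log(2/\varepsilon).
\]
*With probability \(1-O((D+\|z\|^4)/M)\), there is \(\xi\in\{-1,1\}^M\) such that*
\[
\Big\|M^{-1/2}\sum_{t=1}^M\xi_tg_t-z\Big\|_\infty\le\varepsilon.
\]

**Proof.** Let \(Y\) be the number of successful sign vectors. Any two points \(x,x'\) of the target box satisfy \(\langle x,x'\rangle=\|z\|^2+O(1/M)\). Hence a given \(\xi\) succeeds with probability
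\[
p=(2\varepsilon)^D(2\pi)^{-D/2}\exp\big(-\|z\|^2/2+O(1/M)\big).
\]
For two sign vectors, put \(\rho=\langle\xi,\xi'\rangle/M\). If \(|\rho|\le1/2\), the joint density of the two normalized sums on the product of the boxes is
\[
(2\pi)^{-D}(1-\rho^2)^{-D/2}\exp\Big(-\frac{\|z\|^2}{1+\rho}+O(1/M)\Big).
\]
Since \(\rho/(1+\rho)\le\rho\), both succeed with probability at most \(p^2\exp(D\rho^2+\rho\|z\|^2+O(1/M))\). If \(|\rho|>1/2\), we bound this probability by \(p\).

For a uniformly random pair of sign vectors, \(\mathbb E e^{a\rho}\le e^{a^2/2M}\). It follows that \(\Pr(|\rho|>1/2)\le2e^{-M/8}\) and \(\mathbb E e^{2D\rho^2}\le(1-4D/M)^{-1/2}\). The Cauchy-Schwarz inequality now gives
\[
\frac{\mathbb EY^2}{(\mathbb EY)^2}\le e^{O(1/M)}\Big(1-\frac{4D}{M}\Big)^{-1/4}e^{\|z\|^4/M}+\frac{2e^{-M/8}}{p}.
\]
The hypotheses imply \(1/p\le\exp(M/16+\sqrt M/2+O(1))\), so the right side is \(1+O((D+\|z\|^4)/M)\). We conclude with \(\Pr(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\). ∎

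Lemma 2 will be applied through the following operation. Suppose that an index set consists of \(M\) groups of size \(2^k\), with \(k\ge1\). Cut each group into a first and a second half. Let \(\psi_t\) be the indicator of the first half of group \(t\) minus that of the second half, normalized to unit length.

A sign vector \(\xi\) *splits* the set into two parts. The first part receives the first half of group \(t\) if \(\xi_t=1\), and the second half otherwise. The normalized difference of the indicators of the two parts is the *contrast*
\[
M^{-1/2}\sum_{t=1}^M\xi_t\psi_t. \tag{3.1}
\]

Each part again consists of \(M\) groups and can be split in turn. The vectors \(\psi\) that can arise, at all depths, form an orthonormal Haar system orthogonal to \(\mathbf 1\). Suppose that we split standard Gaussian data repeatedly, choosing signs from the totals and the Haar coefficients seen so far. Then the coefficients needed for the next split are still independent standard Gaussians, conditionally on the past.

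**3.2 Construction of a Slow Starting Point.** "With high probability" means with probability tending to one as \(n\to\infty\), uniformly in the other parameters.

**Theorem 1.** *Let \(X\) be an \(n\times m\) matrix of independent standard Gaussian entries. Suppose that \(L=9\), \(K\ge\log n\), and that \(m\) is a multiple of \(256\) with \(m\le n/\log^2n\). With high probability:*

*(i) If \(m\ge K^3\log n\), then \(T(X)\ge2^{K-c_2}\).*

*(ii) If \(m\ge K^2\log^3n\), then \(T(\widetilde X)\ge2^{K-c_2}\).*

**Proof.** Fix an absolute constant \(K_0\) such that a standard Gaussian vector in \(\mathbb R^9\) has mean squared distance at most \(1/4\) from some set of \(K_0\) points. By projection, the same holds in \(\mathbb R^8\). Apply lemma 1 with \(G=K-K_0-2\), and put
\[
M=\frac m{256},\qquad \varepsilon=n^{-6}2^{-c_1G},\qquad
b=\begin{cases}K\lceil\sqrt{\log n}\,\rceil&\text{in case i},\\ 1&\text{in case ii}.\end{cases}
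\]
Call the first \(n_0=qb\) rows *active* and the other \(n_1\) rows *passive*. Let \(X^{\rm a}\) be the active submatrix. We have \(\log(2/\varepsilon)=O(K)\) and, in both cases, \(n_0K=o(M)\). In particular, \(n_1\ge n/2\) for large \(n\).

**Step 1. The column partition.** Arrange the columns in \(M\) groups of 256, and perform eight splits. The \(h\)th split divides the remaining columns into the cluster \(C_h\) and a new remainder. The last remainder is \(C_9\).

Let \(e_h\) be the contrast of the \(h\)th split, and let \(e_0=\mathbf 1/\sqrt m\). Then \(e_0,\dots,e_8\) is an orthonormal basis of \(F_Q\), and \(e_1,\dots,e_8\) is one of \(F_Q^0\). Write \(y_i=(y_i',y_i'')\), where \(y_i''\in\mathbb R^7\) holds the coordinates along \(e_2,\dots,e_8\). Thus \(y_i'\) has two coordinates in case i and one in case ii.

We claim that, with high probability, the active rows alone determine signs for these splits, a division of the active rows into batches \(B_1,\dots,B_q\) of size \(b\), and a point \(\omega\) such that
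\[
\|\omega\|\ge100\sqrt{\log n},\qquad \|y_i'-\omega\|\le10\sqrt{\log n}\quad(i\text{ active}), \tag{3.2}
\]
\[
\Big\|\frac1b\sum_{i\in B_\nu}y_i'-\omega\Big\|\le q\varepsilon,\qquad \|y_i''-n^{-2}z_\nu\|\le3\varepsilon\quad(i\in B_\nu). \tag{3.3}
\]

In case ii, the batches are single rows. Put \(\omega=100\sqrt{\log n}\), and choose the first split by lemma 2 with \(D=n_0\) and target \(\omega\mathbf 1\). This succeeds with high probability because \(\|\omega\mathbf 1\|^4=O(K^2\log^2n)=o(M)\). All conditions on \(y'\) follow.

In case i, the coordinate along \(e_0\) does not depend on \(Q\), and we use the batches to average it out. For the first split, write
\[
X^{\rm a}\psi_t=\gamma_t\mathbf 1/\sqrt{n_0}+g_t^\perp,\qquad g_t^\perp\perp\mathbf 1,
\]
and take \(\xi_t=\operatorname{sign}\gamma_t\). Then
\[
X^{\rm a}e_1=\frac{\sum_t|\gamma_t|}{\sqrt{Mn_0}}\,\mathbf 1+M^{-1/2}\sum_t\xi_tg_t^\perp.
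\]
The last term is a standard Gaussian vector of \(\mathbf 1^\perp\), independent of \(X^{\rm a}e_0\). Let \(\omega\) be the mean of the active \(y_i'\). With high probability,
\[
\|\omega\|\ge\tfrac12\sqrt{M/n_0}=\Omega(\log^{3/4}n).
\]
Each coordinate of \(y_i'-\omega\) is a centered Gaussian of variance at most one. This gives condition 3.2.

Still in case i, arrange the active rows in \(b\) groups of \(q\). Split every part repeatedly until there are \(q\) parts of size \(b\). These parts are the batches. The Haar coefficients of the pair \((X^{\rm a}e_0,X^{\rm a}e_1)\) are independent standard Gaussian vectors in \(\mathbb R^2\). Since \(b/K\to\infty\), each of the \(q-1\) splits can be chosen by lemma 2 with \(b\) vectors, \(D=2\), and target \(0\). The total failure probability is \(O(q/b)=o(1)\). Passing from a set to one of its two parts changes each coordinate of the mean of \(y'\) by at most \(\varepsilon\). There are \(\log_2q\) levels, so the first inequality in condition 3.3 holds.

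In both cases, choose column splits \(h=2,\dots,8\) by lemma 2 with \(D=n_0\). The target for a row of \(B_\nu\) is coordinate \(h-1\) of \(n^{-2}z_\nu\). Each target vector has norm at most one, so the failure probability is \(O(n_0/M)=o(1)\). This gives the second inequality in condition 3.3 and proves the claim.

**Step 2. The passive rows.** Condition on the active rows, and hence on \(Q\). The passive \(y_i\) are independent standard Gaussian vectors in dimension nine or eight. Give them an optimal K-means partition into \(K_0\) nonempty clusters. Write \(k(i)\) for the cluster of row \(i\).

For \(l\ne l'\), the vector \(w=u_{C_l}-u_{C_{l'}}\) lies in \(F_Q^0\) and satisfies \(4/m\le\|w\|^2\le2\). By Gaussian tails and the law of large numbers, with high probability every passive \(y_i\) has norm at most \(10\sqrt{\log n}\), and for each such \(w\),
\[
\sum_{i\text{ passive}}\|y_i-\mu_{k(i)}\|^2\le\frac{n_1}2,\qquad
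\sum_{i\text{ passive}}\langle y_i,w\rangle^2\ge\frac{3n_1}4\|w\|^2.
\]
Subtracting the within-cluster sum of squares along \(w\), we obtain
\[
\sum_{i\text{ passive}}\langle\mu_{k(i)},w\rangle^2\ge\frac{n_1}4\|w\|^2\ge\frac12\log^2n. \tag{3.4}
\]

Let \(P_t\) consist of the \(K_0\) passive clusters and the \(G+2\) active clusters obtained by joining batches according to \(\pi_t\). We start the algorithm at \((P_0,Q)\).

**Step 3. For \(t<2^G\), a row step takes \(P_t\) to \(P_{t+1}\).** Let \(\bar z_k\) denote the centers of \(\pi_t\). By condition 3.3, the active centers are
\[
\mu_k=(\omega,n^{-2}\bar z_k)+O(q\varepsilon). \tag{3.5}
\]
By condition 3.2, active points and centers lie within \(11\sqrt{\log n}\) of \((\omega,0)\). Passive points and centers lie within \(10\sqrt{\log n}\) of the origin. Since \(\|\omega\|\ge100\sqrt{\log n}\), no row moves between the two kinds of cluster. No row moves between passive clusters either, because their partition is optimal.

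For \(i\in B_\nu\) and an active cluster \(k\),
\[
\|y_i-\mu_k\|^2=\|y_i'-\omega\|^2+n^{-4}\|z_\nu-\bar z_k\|^2+O(q\varepsilon\sqrt{\log n}).
\]
The first term does not depend on \(k\), and the error is \(o(n^{-4}2^{-c_1G})\). By lemma 1, the whole batch goes to the cluster prescribed by \(\pi_{t+1}\). No cluster becomes empty.

**Step 4. No column moves at any \((P_t,Q)\).** Let \(v_{kl}\) be the block means of \(X\). Fix \(j\in C_l\) and \(l'\ne l\), and put
\[
w=u_{C_l}-u_{C_{l'}},\qquad d_i=v_{k(i)l}-v_{k(i)l'}=\langle\mu_{k(i)},w\rangle.
\]
In the raw case, assigning column \(j\) to \(l'\) increases its cost by
\[
\Delta=\sum_{i=1}^n d_i\,(2x_{ij}-v_{k(i)l}-v_{k(i)l'}).
\]

Because \(d_i\) is constant on each row cluster, the passive rows contribute
\[
\sum_{i\text{ passive}}d_i^2+2\sum_{i\text{ passive}}d_i\big(x_{ij}-\langle X_i,u_{C_l}\rangle\big). \tag{3.6}
\]
The expression in parentheses is coordinate \(j\) of the component of \(X_i\) orthogonal to \(F_Q\). Given \(Q\), these expressions are independent centered Gaussians of variance at most one. They are also independent of the passive projections, which determine the \(d_i\).

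Let \(\Lambda^2\) be the first sum in equation 3.6. A union bound over \((j,l')\) shows that, with high probability, the passive contribution is always at least \(\Lambda^2-4\Lambda\sqrt{\log n}\). By inequality 3.4, this is at least \(\frac14\log^2n\) for large \(n\). It does not depend on \(t\).

For the active rows, let \(\hat x\) be their mean. With high probability, \(\|\hat x\|_\infty\le2\sqrt{\log n/n_0}\) and all \(|x_{ij}|\le3\sqrt{\log n}\). The active \(d_i\) have mean \(\langle\hat x,w\rangle\), and by equation 3.5 each differs from this mean by \(O(n^{-2})\). For every \(t\), the active contribution is therefore
\[
n_0\langle\hat x,w\rangle\big(2\hat x_j-\langle\hat x,u_{C_l}+u_{C_{l'}}\rangle\big)+o(1).
\]
Its absolute value is at most \(32\log n+o(1)\). Hence \(\Delta\ge\frac14\log^2n-33\log n>0\).

In the centered case, we must also remove the coordinate along \(\mathbf 1\in\mathbb R^n\) from the column distances. Let \(\bar x\) be the mean of all rows of \(X\). This removal changes \(\Delta\) by at most \(4n\|\bar x\|_\infty^2\), which is at most \(16\log n\) with high probability. Again no column moves.

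None of the events used above depends on \(t\). On their intersection, the algorithm passes through \((P_t,Q)\) for \(t=0,\dots,2^G\). The theorem follows with \(c_2=K_0+2\). ∎

**Remark 2.** Column steps do nothing along this run, so the bound on the number of row steps holds for any order of the two kinds of step. In particular, it holds when row steps are repeated until convergence before the columns are updated, which is the order used by block classification EM (Govaert & Nadif, 2003).

## 4 An Upper Bound for All Perturbed Matrices

In lemmas 3 and 5, the entries of \(X\) are independent Gaussians with variance one and arbitrary means. The arguments cover the raw and the centered case together. Put
\[
r=\lceil\sqrt N\,\rceil,\qquad \delta=N^{-c_3r},
\]
where \(c_3\) is sufficiently large. Call a step *slow* if it decreases \(\varphi\) by at most \(\delta^2\).

**4.1 A Slow Step Moves Few Rows or Columns.** Consider a row step with old centers \(\mu_k\). Every new cluster \(R'\), including a refilled one, consists of rows that were assigned to the center of a single old cluster \(R\). We call \(R\) the *parent* of \(R'\). Writing \(\mu(S)\) for the mean of the \(y_i\) over \(S\), the decrease of \(\varphi\) is
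\[
\sum_{i\text{ reassigned from }k\text{ to }k'}\big(\|y_i-\mu_k\|^2-\|y_i-\mu_{k'}\|^2\big)+\sum_{R'}|R'|\,\|\mu(R')-\mu(R)\|^2. \tag{4.1}
\]
Here "reassigned" refers to the assignment before refilling. All terms are nonnegative, so in a slow step each is at most \(\delta^2\).

**Lemma 3.** *With probability at least \(1-N^{-N}\), every slow step, from every pair \((P,Q)\), changes the labels of at most \(4r\) rows or columns.*

**Proof.** Suppose that a slow step reassigns row \(i\) from \(k\) to \(k'\). Let \(H\) be the bisecting hyperplane of \(\mu_k\) and \(\mu_{k'}\), and let \(a=\|\mu_k-\mu_{k'}\|>0\). Equation 4.1 gives
\[
2a\operatorname{dist}(y_i,H)\le\delta^2.
\]
All points assigned to \(\mu_{k'}\) lie in the same closed half-space bounded by \(H\). By equation 4.1, their mean is within \(\delta\) of \(\mu_{k'}\). Hence also
\[
\operatorname{dist}(y_i,H)\le n(a/2+\delta).
\]
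Using the first bound if \(a\ge\delta\) and the second otherwise, we get \(\operatorname{dist}(y_i,H)\le2N\delta\).

A row that is alone in its cluster is never reassigned. Therefore, if at least \(2r\) rows are reassigned, we can select \(r\) of them without selecting all the rows of any old cluster.

Fix \((P,Q)\), such a selection, and the destinations of the selected rows. There are at most \(N^{N+2r}\) choices. Condition on the centers, which fixes the hyperplanes, and reveal the selected \(y_i\) one at a time. Just before a point is revealed, its cluster has at least two unrevealed points. Its conditional distribution is therefore spherical Gaussian with variance at least \(1/2\). It falls within \(2N\delta\) of its hyperplane with conditional probability at most \(4N\delta\).

Counting column steps as well, the probability that some slow step reassigns \(2r\) or more rows or columns is at most
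\[
2N^{N+2r}(4N\delta)^r\le N^{-N},
\]
since \(r^2\ge N\). Finally, a step makes no more refills than reassignments. ∎

**4.2 Consecutive Slow Steps Visit Few Partitions.** From now on, partitions are counted up to relabeling.

**Lemma 4.** *Fix a row partition \(P_0\) and a subspace \(U\subset\mathbb R^n\) of dimension at most \(r\). There are at most \(N^{4r}\) partitions in which every cluster \(R\) satisfies \(u_R-u_{R^0}\in U\) for some cluster \(R^0\) of \(P_0\).*

**Proof.** Choose a set \(Z\) of at most \(r\) coordinates whose values determine every vector of \(U\). Given such a partition, choose one \(R^0\) for each cluster \(R\). There are three kinds of cluster:

- If \(R\) meets \(Z\), it is determined by \(R\cap Z\), \(|R|\), and \(R^0\).
- If \(R\) misses \(Z\) and \(R^0\) meets \(Z\), then \(R\) is determined by \(R^0\).
- If both miss \(Z\), then \(R=R^0\).

To specify the clusters of the first kind, give for each \(z\in Z\) the least element of \(Z\) in its cluster, the size of that cluster, and its \(R^0\). This leaves at most \(n^{3r}\) choices. The clusters of the second kind are specified by a subset of the at most \(r\) clusters of \(P_0\) that meet \(Z\). The remaining rows are grouped as in \(P_0\). The total is at most \((2n^3)^r\le N^{4r}\). ∎

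**Lemma 5.** *With probability at least \(1-2N^{-N}\), every sequence of consecutive slow steps visits at most \(N^{8r}\) pairs of partitions.*

**Proof.** Assume the conclusion of lemma 3, and consider such a sequence starting at \((P_0,Q_0)\).

To each new cluster \(R'\) of a row step, with parent \(R\), attach the vector \(d=u_{R'}-u_R\). Put \(w=u_C-u_{C'}\), where \(C\) and \(C'\) are the first two clusters of the current column partition \(Q\), ordered by their least elements. Then \(w\) is a nonzero vector of \(F_Q^0\), and equation 4.1 gives
\[
|d^TXw|=|\langle\mu(R')-\mu(R),w\rangle|\le2\delta. \tag{4.2}
\]
Column steps give the transposed inequalities.

Let \(U\subset\mathbb R^n\) and \(U'\subset\mathbb R^m\) be the spans of the vectors \(d\) produced so far by row steps and by column steps. Following parents back to \(P_0\) shows that the current row partition satisfies the condition of lemma 4 for \(U\). The same holds for the column partition and \(U'\). Hence, as long as both dimensions are below \(r\), all pairs visited belong to a set of size at most \(N^{8r}\) determined by \((P_0,Q_0,U,U')\). It suffices to show that a dimension reaches \(r\), in any such sequence, with probability at most \(N^{-N}\).

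Scan the vectors \(d\) in order of time. Make a record whenever one enlarges its span, and stop when a span reaches dimension \(r\). There are fewer than \(2r\) records. Given \((P_0,Q_0)\) and the earlier records, a record is specified by:

- The pair before the step, with at most \(N^{8r}\) choices by the preceding paragraph
- The type of the step and the partition after it, with at most \(2N^{8r}\) choices, because at most \(4r\) labels change
- The new cluster and its parent, with at most \(N^2\) choices

These counts do not depend on \(X\). Thus the starting pair and the list of records belong to a fixed family of size at most
\[
N^N\cdot2r\,(2N^{16r+2})^{2r}=N^{O(N)}.
\]

Fix a member of this family. By symmetry, suppose that it contains \(r\) linearly independent vectors \(d\) from row steps. The corresponding matrices \(dw^T\) are linearly independent, since each \(w\) is nonzero. Each becomes an integer matrix after multiplication by a positive integer at most \(N^4\).

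The Gram determinant of these \(r\) integer matrices is a positive integer. Their inner products with \(X\) therefore have a joint Gaussian density bounded by one. Hence all \(r\) inequalities 4.2 hold with probability at most \((4N^4\delta)^r\). The union bound gives \(N^{O(N)}(4N^4\delta)^r\le N^{-N}\) when \(c_3\) is large. ∎

**4.3 The Smoothed Complexity.** Let \(E\) denote an \(n\times m\) matrix of independent standard Gaussian entries.

**Theorem 2.** *Let \(A\in[0,1]^{n\times m}\), \(\sigma>0\), and \(X=A+\sigma E\). For all \(K,L\ge2\),*
\[
\max\{\mathbb E\,T(X),\ \mathbb E\,T(\widetilde X)\}\le(1+\sigma^{-2})\,N^{O(\sqrt N)}.
\]

**Proof.** The number of iterations is invariant under scaling, so we work with \(X'=X/\sigma\). In both the raw and the centered case, \(0\le\varphi\le\|X'\|^2\), where the norm is the Frobenius norm. At most \(\|X'\|^2/\delta^2\) steps are therefore not slow. On the event of lemma 5, every run visits at most
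\[
(1+\|X'\|^2/\delta^2)\,N^{8r}
\]
pairs. Outside this event, we use the bound \(N^N\), which adds at most \(2\) to the expectation. The result follows from \(\mathbb E\|X'\|^2\le N^2(1+\sigma^{-2})\). ∎

Define the smoothed complexity \(S(N,\sigma)\) as the supremum of \(\mathbb E\,T(A+\sigma E)\) over all dimensions with \(n+m\le N\), all \(K,L\ge2\), and all \(A\in[0,1]^{n\times m}\). Define \(\widetilde S(N,\sigma)\) in the same way for double-centered data.

**Corollary 1.** *For every \(\sigma>0\),*
\[
2^{\Omega(N^{1/3}/\log N)}\le S(N,\sigma)\le(1+\sigma^{-2})\,2^{O(\sqrt N\log N)},
\]
\[
2^{\Omega(\sqrt N/\log^{5/2}N)}\le\widetilde S(N,\sigma)\le(1+\sigma^{-2})\,2^{O(\sqrt N\log N)}.
\]
*In particular, \(\widetilde S(N,\sigma)=\exp(N^{1/2+o(1)})\) whenever \(1/\sigma\) is bounded by a polynomial in \(N\).*

**Proof.** The upper bounds are theorem 2. For the lower bounds, take \(A=0\) and \(n=\lfloor N/2\rfloor\), and choose \(m\) and then \(K\) as large as theorem 1 permits. By scale invariance, the value of \(\sigma\) is irrelevant. ∎

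## 5 Conclusion

Random perturbation makes one-mode K-means polynomial, but it does not do so for two-mode K-means. With nine column clusters, the number of iterations on pure noise can be superpolynomial as soon as \(K\) grows faster than \(\log n\). Perturbation does reduce the exponential worst case to \(\exp(N^{1/2+o(1)})\), and the exponent \(1/2\) is exact for double-centered data.

For raw data, we have not determined the exponent, which lies between \(1/3\) and \(1/2\). We also do not know whether the smoothed complexity is polynomial when both \(K\) and \(L\) are fixed. Finally, as in the theorem of Arthur et al. (2011), we count iterations up to an exact fixed point and allow the starting point to depend on the data. Theorem 1 shows that a polynomial guarantee for two-mode K-means must give up part of this generality, for example by restricting the starting point, the number of clusters, or the accuracy of the stopping rule.

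## Appendix: A Slow Run of K-Means with Margins

We prove lemma 1. Vattani (2011) gives an exponential run in the plane. We need an explicit margin, so we give a separate construction in which it is easy to check. We write \([\,\cdot\,]\) for the indicator of a condition.

**A.1 A Counter.** A configuration is a vector \((s_1,\dots,s_G)\in\{0,\dots,5\}^G\), with fixed boundary values \(s_0=5\) and \(s_{G+1}=1\). Starting from the zero vector, update all levels simultaneously:

- If \(s_{g+1}\in\{0,3\}\), set \(s_g\) to \(0\).
- Otherwise, increase \(s_g\) by one if \(s_g\in\{0,2,3\}\), or if \(s_g\in\{1,4\}\) and \(s_{g-1}=5\).
- In all other cases, leave \(s_g\) unchanged.

Every configuration reached satisfies
\[
s_{g+1}\in\{2,5\}\ \Longrightarrow\ s_g=5. \tag{A.1}
\]
Indeed, if the new value of \(s_{g+1}\) is \(2\) or \(5\), then previously \(s_{g+1}\in\{1,4,5\}\) and, by the rule or by induction, \(s_g=5\). So \(s_g\) remains \(5\).

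Suppose that \(s_g=0\) and that all higher levels are in \(\{1,4\}\). The higher levels cannot change before \(s_g\) reaches \(5\). We claim that this takes exactly \(\tau_g=5(2^g-1)\) updates. For \(g=1\), this is immediate. For \(g>1\), the pair \((s_g,s_{g-1})\) becomes \((1,0)\) after one update and, by induction, \((1,5)\) after \(\tau_{g-1}\) more. It then passes through \((2,5)\), \((3,5)\), and \((4,0)\). After another \(\tau_{g-1}\) updates it is \((4,5)\), and one more gives \(s_g=5\). Thus \(\tau_g=2\tau_{g-1}+5\), as claimed.

In particular, each of the first \(\tau_G\ge2^G\) updates changes the configuration.

**A.2 The Counter as a System of Thresholds.** Put \(\lambda=40\). Let \(\mathbf a_g,\mathbf b_g\), with \(g\) taken modulo 3, be an orthonormal basis of \(\mathbb R^6\). For \(\alpha=1,\dots,5\), define
\[
h_{g\alpha}=3\mathbf a_g+[\alpha=5]\mathbf b_g-\eta_\alpha\mathbf a_{g-1}-\kappa_\alpha\mathbf b_{g-1},
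\]
where \(\eta=(1,0,-1,1,0)\) and \(\kappa=(0,1,-1,0,1)\). Then
\[
H_g:=\sum_{\alpha\le s_g}h_{g\alpha}=3s_g\mathbf a_g+[s_g=5]\mathbf b_g-[s_g\notin\{0,3\}]\mathbf a_{g-1}-[s_g\in\{2,5\}]\mathbf b_{g-1}.
\]
For \(1\le g\le G\), put \(\Phi_{g\alpha}=\langle h_{g\alpha},\,2H_g-\lambda H_{g+1}-\lambda^{-1}H_{g-1}\rangle\). Expanding gives
\[
\Phi_{g\alpha}=18s_g+3\lambda[s_{g+1}\notin\{0,3\}]+\lambda[\alpha=5][s_{g+1}\in\{2,5\}]+\rho, \tag{A.2}
\]
where
\[
\rho=2[\alpha=5][s_g=5]+2\eta_\alpha[s_g\notin\{0,3\}]+2\kappa_\alpha[s_g\in\{2,5\}]+\frac{3\eta_\alpha s_{g-1}+\kappa_\alpha[s_{g-1}=5]}{\lambda}
\]
satisfies \(|\rho|\le5\). Define the thresholds
\[
\theta_\alpha=3\lambda+18(\alpha-1)+\begin{cases}1/(2\lambda)&\text{if }\alpha\in\{2,5\},\\-9&\text{if }\alpha\in\{1,3,4\}.\end{cases}
\]

We claim that, along the run, \(|\Phi_{g\alpha}-\theta_\alpha|\ge1/(2\lambda)\), and that \(\Phi_{g\alpha}>\theta_\alpha\) exactly when \(\alpha\) is at most the next value of \(s_g\).

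If \(s_{g+1}\in\{0,3\}\), then \(\Phi_{g\alpha}-\theta_\alpha\le90+5-120+9=-16\), as required. Otherwise, the terms \(3\lambda\) cancel. By implication A.1, the third term of equation A.2 vanishes whenever \(\alpha>s_g\). There are four cases:

- If \(\alpha\le s_g\), the difference is at least \(12\).
- If \(\alpha\ge s_g+2\), it is at most \(-4\).
- If \(\alpha=s_g+1\in\{1,3,4\}\), it is at least \(4\).
- If \(\alpha=s_g+1\in\{2,5\}\), it equals \(([s_{g-1}=5]-\frac12)/\lambda\).

This proves the claim.

**A.3 The Thresholds as a K-Means Instance.** We work in \(\mathbb R\times\mathbb R^6\). Let \(W\) be a large integer constant. The constants in \(O(\cdot)\) below depend on neither \(W\) nor \(G\).

Put \(p_{-1}=-1\) and \(p_k=p_{k-1}+\lambda^k\) for \(0\le k\le G\). There are \(G+2\) clusters, labeled \(-1,\dots,G\). Cluster \(k\ge0\) contains \(W\) copies of the *anchor* \((p_k,0)\). For \(1\le g\le G\) and \(1\le\alpha\le5\), add the *movable point*
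\[
z_{g\alpha}=\Big(\frac{p_{g-1}+p_g}2+\frac{\beta_{g\alpha}}W,\ 100\lambda^gh_{g\alpha}\Big),
\]
where \(\beta_{g\alpha}=O(\lambda^g)\) is chosen below. A configuration places \(z_{g\alpha}\) in cluster \(g\) if \(\alpha\le s_g\), and in cluster \(g-1\) otherwise. Cluster \(-1\) contains the least positive number of copies of the anchor \((p_{-1},0)\) that makes the total number \(q\) of points a power of two.

Each cluster has at most ten movable points. Hence its center is
\[
\mu_k=(p_k,0)+W^{-1}(\zeta_k,100J_k)+O(\lambda^k/W^2),
\]
where \(\zeta_k\) and \(J_k\) are the sums of \((p_{g-1}+p_g)/2-p_k\) and of \(\lambda^gh_{g\alpha}\) over these points. We have \(|\zeta_k|\le\frac52\lambda^{k+1}\) and
\[
J_g-J_{g-1}=\lambda^g(2H_g-\lambda H_{g+1}-\lambda^{-1}H_{g-1})+J_g^0.
\]
Here \(J_g^0=O(\lambda^g)\) does not depend on the configuration. This includes \(g=1\) and \(g=G\), because \(H_0\) and \(H_{G+1}\) are constant.

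Choose
\[
\beta_{g\alpha}=-10^4\big(\lambda^g\theta_\alpha+\langle h_{g\alpha},J_g^0\rangle\big).
\]
Then
\[
\begin{aligned}
\frac W2\big(\|z_{g\alpha}-\mu_{g-1}\|^2-\|z_{g\alpha}-\mu_g\|^2\big)
&=W\Big\langle z_{g\alpha}-\frac{\mu_{g-1}+\mu_g}2,\ \mu_g-\mu_{g-1}\Big\rangle\\
&=\lambda^{2g}\Big(10^4(\Phi_{g\alpha}-\theta_\alpha)-\frac{\zeta_{g-1}+\zeta_g}{2\lambda^g}+O(1/W)\Big).
\end{aligned}
\]
Inside the last parentheses, the first term has absolute value at least \(125\), and the second has absolute value at most \(2\lambda=80\). For large \(W\), the point \(z_{g\alpha}\) therefore chooses between clusters \(g-1\) and \(g\) as the counter prescribes, with a margin of at least \(1/W\) in squared distance.

It remains to exclude the other clusters. Replace every center by its anchor and every \(\beta_{g\alpha}\) by zero. A movable point of level \(g\) then prefers anchors \(g-1\) and \(g\) to any other anchor \(k\) by at least \(\lambda^{2\max(g,k)-1}\) in squared distance. A copy of anchor \(g\) prefers its own anchor to anchor \(k\) by at least the same amount. Undoing the replacement changes these differences by \(O(\lambda^{2\max(g,k)}/W)\).

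Thus, for a sufficiently large absolute constant \(W\), K-means follows the counter with all margins at least \(1/W\), and no cluster becomes empty. There are \(O(WG)\) points, each of norm \(O(\lambda^G)\). Scaling them into the unit ball leaves margins of at least \(2^{-c_1G}\) for a suitable \(c_1\). This proves lemma 1. ∎
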